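\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{model}[thm]{Model}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Structure despite Selection: Removing Confirmation Bias
from Particle Picking by Withholding Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle picking in cryo-electron microscopy (cryo-EM) and tomography
(cryo-ET) can imprint the picker's expectations on the reconstruction.
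Balanov, Zabatani and Bendory showed that template matching followed by
maximum likelihood can reproduce the templates from pure noise. Correcting
this bias seems to require a model of the picker, which is rarely available
for a retrained neural network or for manual curation.

We show that no such model is needed if a frequency band, or a fraction
$\eta$ of the dose, is withheld from the picker. We assume independent patches
with bounded signal and Gaussian noise of known variance $\sigma^2$. The picker
may be unknown and adversarial, but must keep a fixed fraction of the $N$
candidates. Our estimator maximizes the likelihood of the withheld data given
the visible data. A single withheld coordinate identifies the entire
distribution of clean patches, provided that some patches are empty and this
coordinate is nonzero in the others. With nothing withheld, identification is
impossible. For generic volumes in a fixed spherical-shell model, with uniform
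orientations and enough shells, we determine the minimax squared error for all
$\sigma$ bounded away from zero. Its order is $\min\{1,\sigma^6/N\}$ for a
withheld high-frequency band, the same as without picking, and
$\min\{1,\sigma^6/(\eta N)\}$ for a withheld dose. For testing two hypotheses
at high noise with a withheld dose, we also prove a dimension-free bound.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Cryo-EM and cryo-ET determine molecular structures by combining many noisy
observations of a molecule. These observations are first cut out of micrographs
or tomograms by a particle picker. Reconstruction algorithms then treat the
resulting stack as a random sample, although each of its members was chosen
because it looked like what the picker expected.

The danger of this practice has long been recognized~\cite{henderson}. Balanov,
Zabatani and Bendory~\cite{source} made it quantitative. They showed that when
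template matching with a high threshold is applied to pure noise, the
maximum-likelihood class means and volumes reproduce the templates. Their
experiments show related artifacts when real particles are present and when the
picker is the neural network Topaz~\cite{topaz}. They leave the theory of both
cases open, and discuss several ways to reduce the bias.

A separate analysis of each picker is unlikely to settle the matter. A real
stack is the product of templates, networks retrained on the same data, repeated
classification, and human decisions. We therefore ask:
\begin{quote}
\textit{Can the true structure be recovered from the picked stack alone, with no
knowledge of the rule that selected it, and how many particles does this take?}
\end{quote}

\subsection{Existing approaches to selection bias}

\paragraph{Safeguards in structural biology.}
Templates are routinely low-pass filtered~\cite{scheres}. Omitted Fourier
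shells~\cite{shaikh}, high-resolution noise substitution~\cite{chen} and omitted
parts of a template~\cite{lucas} are used to validate maps. The idea of
withholding information comes from these methods. They diagnose bias or protect
the omitted features, but do not correct the features that the picker used.
Other approaches control false detections~\cite{waknin} or dispense with picking
and work on whole micrographs~\cite{nopicking}.

\paragraph{Inference after selection.}
Selection based on some variables preserves the conditional law of the
others~\cite{rubin}, and a Gaussian observation can be split into one part for
selection and one for inference~\cite{rasines,fission}. Our estimator applies
these two known ideas. The issue is what the conditional law still determines
when the poses are latent. For finite mixtures, this law is a softmax-gated
mixture of experts, which is identifiable only up to a
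translation~\cite{jiang,nguyen}. Without withheld data, results on truncated
Gaussian samples use access to the selection set~\cite{dgtz} or a bound on its
complexity~\cite{ktz}; see~\cite{ma} for estimation under unknown missingness
mechanisms.

\paragraph{Sample complexity without picking.}
For an unbiased stack at high noise, the required number of particles is of
order $\sigma^{2k}$, where $k$ is the lowest order of moments that determine the
structure~\cite{abbe,bnr,fan}. For generic volumes in cryo-EM, $k=3$ was proved
locally in~\cite{fan} and globally, under a condition on the shells,
in~\cite{mom}. These results assume that the stack is a random sample. We know
of no earlier reconstruction guarantee for a stack produced by an unknown picker.

\subsection{Main results and work structure}

We consider independent candidate patches with bounded signal and Gaussian noise
of known variance. Each patch has a visible part and a withheld part. The picker
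inspects all visible parts together and keeps any subset containing at least a
fixed fraction of the candidates. We prove the following.

\begin{enumerate}
\item \emph{Withholding makes the bias removable}
(Theorem~\ref{thm:ident}, Proposition~\ref{prop:impossible}). Any withheld
fraction of the dose identifies the law of the clean patches. So does a single
withheld coordinate, if some patches are empty and the coordinate is nonzero in
the others. Over compact classes of such laws, the conditional
maximum-likelihood estimator is consistent uniformly over pickers. If nothing is
withheld, any two specimens can be made to yield identically distributed stacks.

\item \emph{The cost is known up to constants}
(Theorems~\ref{thm:rate} and~\ref{thm:cryo}). Consider generic volumes with
uniform orientations, under the shell condition of~\cite{mom} and with enough
withheld shells. If the picker sees only low frequencies, the \emph{whole}
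volume, including those frequencies, is recovered at the rate $\sigma^6/N$ of an
unbiased stack. If it sees all frequencies but a fraction $\eta$ of the dose is
withheld, the minimax rate is $\sigma^6/(\eta N)$. The constants depend on the
dimension, the class of volumes, the retained fraction and a lower bound on
$\sigma$.

\item \emph{For testing, the cost does not depend on the dimension}
(Theorem~\ref{thm:test}). At high noise, consider any two hypotheses that an
unbiased stack of size polynomial in $\sigma$ can distinguish. With a withheld
dose, a picked stack larger by a factor $O(1/\eta)$ also distinguishes them. The
constant depends only on the degree of the polynomial and the retained fraction.
\end{enumerate}

Section~\ref{sec:prelim} defines the models and the estimator.
Section~\ref{sec:theory} states the general results, and
Section~\ref{sec:applications} applies them to cryo-EM and cryo-ET.
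Section~\ref{sec:discussion} discusses their scope. The proofs are in the
appendices.

\section{Preliminaries and problem formulation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard
Gaussian density in the dimension of its argument.

\subsection{Probabilistic models for the candidate patches}

The candidates are
\begin{align}
y_i=s_i+\sigma\xi_i\in\R^d,\qquad i=1,\dots,N,\label{eq:patches}
\end{align}
where $\sigma$ is known, the $\xi_i$ are standard Gaussian, the clean patches
$s_i$ have an unknown law $\mu$ on the unit ball, and all these variables are
independent. The law $\mu$ describes the specimen before picking. It includes
poses and conformations, and its atom $\mu(\{0\})$ is the proportion of empty
patches. The white-noise model of~\cite{source} is the case $\mu=\delta_0$.

We split each patch into a \emph{visible} part $u$ and a \emph{withheld} part
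$v$ in one of two ways.

\begin{model}[Withheld band]\label{model:band}
Write $\R^d=\R^{d_1}\times\R^{d_2}$ with $d_1,d_2\ge1$, and accordingly $s=(a,b)$
and $y/\sigma=(u,v)$. Set $t=r=1/\sigma$ and, by convention, $\eta=1$.
\end{model}

This describes a picker that uses low-pass filtered templates or downsampled
images. Gaussian noise with a known nonsingular covariance reduces to this model
by whitening and a change of orthonormal basis.

\begin{model}[Withheld dose]\label{model:dose}
Fix $\eta\in(0,1/2]$, draw an independent standard Gaussian vector $w$ for each
patch, and let
\[
u=\sqrt{1-\eta}\,y/\sigma+\sqrt\eta\,w,\qquad
v=\sqrt\eta\,y/\sigma-\sqrt{1-\eta}\,w .
\]
Set $a=b=s$, $t=\sqrt{1-\eta}/\sigma$ and $r=\sqrt\eta/\sigma$.
\end{model}

This is the Gaussian splitting of~\cite{rasines,fission}. It has the same law as
reserving a fraction $\eta$ of the movie frames of a static specimen. The picker
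works at full resolution, and its signal-to-noise ratio is multiplied by
$1-\eta$.

In both models,
\begin{align}
u=ta+\xi',\qquad v=rb+\xi'',\qquad 0<r\le t,\qquad \|a\|,\|b\|\le1,
\label{eq:unified}
\end{align}
with independent standard Gaussian noise vectors $\xi',\xi''$.

\subsection{The selection}

A \emph{picker} is any measurable rule that maps $u_1,\dots,u_N$ and an
independent random seed to a set $S\subset\{1,\dots,N\}$. The stack is
$\mathcal A=\{(u_i,v_i)\}_{i\in S}$, and $M=|S|$. The reconstruction receives
$\mathcal A$, but neither the rule nor the rejected patches.

The decisions on different patches need not be independent. The definition thus
covers networks trained on the visible data, iterated picking and
classification, manual curation, and an adversary who knows $\mu$.

Our guarantees hold on the event $M\ge pN$, for an arbitrary fixed $p\in(0,1)$
that the estimator need not know. For example, template matching with any fixed
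threshold, measured in noise standard deviations, meets this requirement for
some $p>0$ with probability tending to one.

\subsection{Reconstruction by conditional likelihood}

Define
\begin{align}
\Lambda_\mu(u,v)&=\int e^{t\ip ua+r\ip vb-t^2\|a\|^2/2-r^2\|b\|^2/2}\,d\mu,&
F_\mu(u)&=\int e^{t\ip ua-t^2\|a\|^2/2}\,d\mu .\label{eq:LF}
\end{align}
Before picking, $(u,v)$ has density $\Lambda_\mu(u,v)\varphi(u)\varphi(v)$ and
$u$ has density $F_\mu\varphi$. The conditional density of $v$ given $u$ is
\begin{align}
q_\mu(v\mid u)=\varphi(v)\,\Lambda_\mu(u,v)/F_\mu(u).\label{eq:q}
\end{align}
For a class $\mathcal M$ of laws, the \emph{conditional maximum-likelihood
estimator} is any measurable choice of
\begin{align}
\widehat\mu\in\argmax_{\nu\in\mathcal M}\ \sum_{i\in S}
\big[\log\Lambda_\nu(u_i,v_i)-\log F_\nu(u_i)\big].\label{eq:cmle}
\end{align}
The first term is the usual log-likelihood with the poses integrated out. The
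second is the same log-likelihood computed from the visible data alone.

This differs from running an ordinary reconstruction on the withheld data. The
noise in those data is unaffected by picking, but their poses and conformations
have been reweighted in an unknown way.

\section{Theoretical results}\label{sec:theory}

Section~\ref{sec:population} identifies what can be recovered from a large
stack. Section~\ref{sec:finite} determines how large the stack must be.

\subsection{Population analysis}\label{sec:population}

In Model~\ref{model:band} we need nonempty patches to leave a trace in the
withheld band:
\begin{align}
\nu(b=0,\ a\ne0)=0.\label{eq:trace}
\end{align}
The next two results are proved in Appendix~\ref{app:population}.

\begin{thm}[Identifiability and consistency under arbitrary picking]
\label{thm:ident}
Fix $\sigma>0$ and $\eta$, and let $\mathcal M$ be a class of laws on the unit
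ball containing the true law $\mu$. In Model~\ref{model:band}, assume that
$\mu(\{0\})>0$ and that every $\nu\in\mathcal M$ satisfies~\eqref{eq:trace}. In
Model~\ref{model:dose}, assume nothing further.
\begin{enumerate}
\item If $\nu\in\mathcal M$ and $q_\nu(\cdot\mid u)=q_\mu(\cdot\mid u)$ for all
$u$ in a set of positive Lebesgue measure, then $\nu=\mu$.
\item If $\mathcal M$ is weakly compact, then for all $p,\varepsilon>0$,
\[
\lim_{N\to\infty}\ \sup_{\mathrm{pickers}}\
\Pb\big(M\ge pN,\ W_1(\widehat\mu,\mu)\ge\varepsilon\big)=0,
\]
where $W_1$ is the Wasserstein distance.
\end{enumerate}
\end{thm}

The theorem allows $d_2=1$, so the picker may see every coordinate but one. In
Model~\ref{model:dose}, $\mathcal M$ may consist of all laws on the ball. In
Model~\ref{model:band}, it may consist of all laws with
$\nu(s\ne0,\|b\|<\delta)\le m(\delta)$ for every $\delta>0$, where $m$ is a fixed
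function tending to zero as $\delta\to0$. On pure noise the theorem gives
$\widehat\mu\to\delta_0$, whatever the templates.

\begin{proposition}[Nothing withheld]\label{prop:impossible}
Let $\mu,\nu$ be any two laws on the unit ball. There are two pickers, each
seeing the whole patch, such that the first applied to specimen $\mu$ and the
second applied to specimen $\nu$ produce identically distributed stacks for
every $N$. Each keeps the candidates independently, with a positive probability
that is at least $1-1/\sigma$.
\end{proposition}

\paragraph{The correction mechanism.}
With a withheld band, the false positives calibrate the stack. Among the picks
whose visible part is $u$, the proportion of empty patches is
\begin{align}
\Pb(s=0\mid u)=\mu(\{0\})/F_\mu(u),\label{eq:bayes}
\end{align}
for every picker. Under~\eqref{eq:trace}, this proportion can be read from the
law of the withheld part. Equation~\eqref{eq:bayes} then gives, up to a constant,
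the density that the visible data had \emph{before} picking. Analyticity extends
it to the values of $u$ that were never picked. The assumption that empty
patches exist cannot simply be dropped: if $\mu$ is a point mass at $(a,b)$,
then $q_\mu$ does not depend on $a$.

\subsection{Finite-sample analysis}\label{sec:finite}

We now let the clean patches depend linearly on an unknown structure.

\begin{model}[Linear image formation]\label{model:linear}
Let $s=\chi A_zV$. Here $\chi\sim\mathrm{Bernoulli}(\gamma)$ indicates a
particle, $z$ is an independent latent variable with known law, and
$A_z:\R^n\to\R^d$ are known linear maps of norm at most one. The unknown
parameter is $\theta=(\gamma,V)\in\Theta=[0,1]\times\{\|V\|\le1\}$, and
$\mu_\theta$ is the law of $s$. Let $\mathsf G\subset\mathsf O(n)$ be a compact
group with $\mu_{(\gamma,gV)}=\mu_{(\gamma,V)}$ for all $g\in\mathsf G$, and put
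\[
\rho(\theta,\theta')=\min_{g\in\mathsf G}\|(\gamma-\gamma',\,gV-V')\| .
\]
\end{model}

The variable $z$ may include the rotation, shift, defocus and conformational
class. In Model~\ref{model:band} we write $A_z=(A_z',A_z'')$ for the visible and
withheld blocks.

A joint cumulant of the coordinates of $(a,b)$ is \emph{protected} if it
involves at least one coordinate of $b$. Let $\kappa_{\le k}(\theta)$ be the
vector of protected cumulants of orders $1,\dots,k$. In Model~\ref{model:dose}
every cumulant of $s$ is protected.

\begin{assum}\label{assum:stable}
The set $\mathcal K\subset\Theta$ is compact, and there are an integer $k\ge1$
and $c_0>0$ such that
\begin{align}
\|\kappa_{\le k}(\theta)-\kappa_{\le k}(\theta_*)\|\ge c_0\,\rho(\theta,\theta_*)
\qquad(\theta\in\Theta,\ \theta_*\in\mathcal K).\label{eq:stable}
\end{align}
In Model~\ref{model:band}, assume also that $0<\gamma_*<1$ and
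$\inf_z\|A''_zV_*\|>0$ for each $(\gamma_*,V_*)\in\mathcal K$, and that
$\Pb(A_z''V=0)\in\{0,1\}$ for every $V$.
\end{assum}

In Model~\ref{model:dose}, this is the usual condition that $k$ moments of an
\emph{unbiased} sample determine the structure stably. For an estimator
$\widetilde\theta$ computed from the stack, define
\begin{align}
\mathcal R(\widetilde\theta)=\sup_{\theta_*\in\mathcal K}\ \sup_{\mathrm{pickers}}\
\E_{\theta_*}\big[\rho(\widetilde\theta,\theta_*)^2\,\mathbf 1\{M\ge pN\}\big].
\label{eq:risk}
\end{align}
Let $\widehat\theta$ be the estimator~\eqref{eq:cmle} over
$\{\mu_\theta:\theta\in\Theta\}$. The following theorem is proved in
Appendix~\ref{app:finite}.

\begin{thm}[Minimax rate under arbitrary picking]\label{thm:rate}
Consider Model~\ref{model:linear} with Model~\ref{model:band}
or~\ref{model:dose}. Fix $p\in(0,1)$ and $\sigma_0>0$. The following bounds hold
for all $\sigma\ge\sigma_0$, all $N\ge1$ and all permitted $\eta$, with constants
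$c,C>0$ independent of $\sigma$, $N$ and $\eta$.
\begin{enumerate}
\item Under Assumption~\ref{assum:stable},
\[
\mathcal R(\widehat\theta)\le C\min\Big\{1,\frac{\sigma^{2k}}{\eta N}\Big\}.
\]
\item Suppose there is $c_1>0$ such that, for every small enough $\delta>0$, some
$\theta_0,\theta_1\in\mathcal K$ satisfy $\|\theta_1-\theta_0\|=\delta$ and
$\rho(\theta_0,\theta_1)\ge c_1\delta$, while $\mu_{\theta_0},\mu_{\theta_1}$ have
the same moments up to order $k-1$. Then every estimator satisfies
\[
\mathcal R(\widetilde\theta)\ge c\min\Big\{1,\frac{\sigma^{2k}}{\eta N}\Big\}.
\]
The same bound with $\eta=1$ holds when all $N$ candidates are kept.
\end{enumerate}
\end{thm}

In Model~\ref{model:dose}, the withheld data alone have noise level
$\sigma/\sqrt\eta$, which corresponds to a sample size $\sigma^{2k}/\eta^k$. The
theorem needs only $\sigma^{2k}/\eta$, because one withheld factor protects a
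cumulant and the other $k-1$ factors can come from the visible data. The
remaining factor $1/\eta$ is unavoidable. The pickers that force it discard a
fraction of the candidates that tends to zero as $N$ grows.

The constants in Theorem~\ref{thm:rate} are not explicit. For deciding between
two hypotheses, such as a proposed map and an alternative, we can remove both
the parametric assumptions and the dependence on the dimension. Let $h$ be the
Hellinger distance between the laws of an unpicked patch~\eqref{eq:patches}
under $\mu$ and under $\nu$. An unbiased stack needs of order $h^{-2}$ patches
to distinguish them.

\begin{thm}[Dimension-free testing]\label{thm:test}
For each integer $k\ge1$ there are $c_k,C_k>0$, depending only on $k$, with the
following property. Consider Model~\ref{model:dose} in any dimension, and any
laws $\mu,\nu$ on the unit ball. If $\sigma\ge C_kp^{-k}$ and $h\ge\sigma^{-k}$,
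then for every picker,
\[
\Pb_\mu\Big(M\ge pN,\ \prod_{i\in S}q_\nu(v_i\mid u_i)\ge
\prod_{i\in S}q_\mu(v_i\mid u_i)\Big)
\le2\exp\big(-c_k\,p^{2k-1}\eta\,h^2N\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:test}.

\section{Applications to cryo-EM and cryo-ET}\label{sec:applications}

\subsection{2D classification}

In the Gaussian mixture model of 2D classification, $\mu$ has a bounded number of
atoms, which are the class means. Such laws on the unit ball form a weakly
compact class. With a withheld dose, Theorem~\ref{thm:ident} therefore recovers
the class means and their proportions \emph{in the specimen}, however the picker
has distorted both. With a withheld band, the same holds if the empty class has
positive weight and the other means are constrained to satisfy $\|b\|\ge\delta$
for a fixed $\delta>0$.

\subsection{3D volume reconstruction}

We use the spherical-shell model of~\cite{mom}. Let $\mathcal H_\ell$ be the
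space of real spherical harmonics of degree $\ell$. On shell $j=1,\dots,J$, the
Fourier transform of the volume is
\[
\sum_{\ell=0}^{L_j}\ii^\ell V_{j,\ell},\qquad V_{j,\ell}\in\mathcal H_\ell,
\]
where the angular bandlimits $L_1\le\dots\le L_J=L$ grow with the radius and
$L\ge2$. The latent variable is a uniform rotation $R\in\mathsf{SO}(3)$, and
$A_RV=\Pi(R\cdot V)$, written in real coordinates and scaled to have norm at most
one. In cryo-EM, $\Pi$ restricts each shell to its equator and
$\mathsf G=\mathsf O(3)$, since handedness is not identifiable. In cryo-ET we
take $\Pi=I$, as in~\cite{source}, and $\mathsf G=\mathsf{SO}(3)$.

\begin{assum}\label{assum:shells}
For each $1\le\ell\le L-1$, at least three shells have $L_j\in\{\ell,\ell+1\}$.
In Model~\ref{model:band}, the picker sees the shells $j\le J_0$, and
$J-J_0\ge\max\{3,\,2L_{J_0}+1\}$.
\end{assum}

The first sentence is implied by the shell-separation condition under
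which~\cite[Theorem~3.2]{mom} treats unbiased stacks. For an example, take two
shells for each bandlimit, so that $L_j=\lceil j/2\rceil$ and $J=2L$. The picker
may then see all shells with bandlimit below $L/2$.

\begin{thm}[Optimal 3D reconstruction from a biased stack]\label{thm:cryo}
Consider the cryo-EM or cryo-ET model above under
Assumption~\ref{assum:shells}. There is an open set $\Omega\subset\Theta$ of full
Lebesgue measure with the following property. Let $\mathcal K\subset\Omega$ be
compact with nonempty interior, and fix $p\in(0,1)$ and $\sigma_0>0$. Then for all
$\sigma\ge\sigma_0$ and $N\ge1$,
\[
\mathcal R(\widehat\theta)\asymp\inf_{\widetilde\theta}\mathcal R(\widetilde\theta)
\asymp
\begin{cases}
\min\{1,\sigma^6/N\}&\text{for a withheld band},\\[2pt]
\min\{1,\sigma^6/(\eta N)\}&\text{for a withheld dose }\eta\in(0,1/2],
\end{cases}
\]
with constants independent of $\sigma$, $N$ and $\eta$. When all $N$ candidates
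are kept, the minimax risk is also of order $\min\{1,\sigma^6/N\}$.
\end{thm}

The proof is in Appendix~\ref{app:cryo}. A low-resolution picker can thus use the
wrong molecule as a template, favor some views and admit mostly noise, and still
cost only a constant factor. The uniformity of the orientations is assumed of
the specimen, not of the stack.

The proof adapts the frequency marching of~\cite{mom}. The cumulants of the
visible shells alone are no longer available, so the march alternates between
the two bands. At each harmonic degree, third-order cumulants give the withheld
coefficients. Cross-covariances between the bands then give the visible ones.

\section{Discussion and outlook}\label{sec:discussion}

\subsection{Implications for mitigating confirmation bias}

The results suggest a protocol. First reserve a frequency band or part of the
dose. Then make every decision to keep or reject a particle, including decisions
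based on classification, without the reserved data. Finally reconstruct
with~\eqref{eq:cmle}, whose evaluation costs two ordinary likelihood evaluations.
Within our model, what must be documented about a picker is the data that it
saw. Its templates, training set and threshold are not needed.

\subsection{Limitations and future work}

\paragraph{Beyond independent patches.}
We do not treat overlapping windows, or pickers that recenter a patch using its
surroundings. We also assume Gaussian noise with known covariance. In
particular, the one-coordinate case of Theorem~\ref{thm:ident} comes with no rate
and no claim of robustness to a wrong noise model.

\paragraph{Constants and computation.}
Theorem~\ref{thm:cryo} holds in fixed dimension and omits shifts and the missing
wedge. Theorem~\ref{thm:rate} covers such effects whenever
Assumption~\ref{assum:stable} can be verified. Both theorems concern a global
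maximizer of a nonconvex objective. Explicit constants, guarantees for iterative
optimization and tests on experimental data remain open.

\begin{thebibliography}{99}
\bibitem{abbe} E. Abbe, J. M. Pereira and A. Singer. Estimation in the group
action channel. arXiv:1801.04366, 2018.
\bibitem{mom} A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer and
N. Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.
\bibitem{source} A. Balanov, A. Zabatani and T. Bendory. Structure from noise:
confirmation bias in particle picking in structural biology. arXiv:2507.03951,
2025.
\bibitem{bnr} A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of
estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2020.
\bibitem{nopicking} T. Bendory, N. Boumal, W. Leeb, E. Levin and A. Singer.
Toward single particle reconstruction without particle picking: breaking the
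detection limit. \emph{SIAM J. Imaging Sci.} 16, 2023.
\bibitem{topaz} T. Bepler et al. Positive-unlabeled convolutional neural
networks for particle picking in cryo-electron micrographs. \emph{Nat. Methods}
16, 2019.
\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{chen} S. Chen et al. High-resolution noise substitution to measure
overfitting and validate resolution in 3D structure determination by single
particle electron cryomicroscopy. \emph{Ultramicroscopy} 135, 2013.
\bibitem{dgtz} C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis.
Efficient statistics, in high dimensions, from truncated samples. \emph{FOCS},
2018.
\bibitem{fan} Z. Fan, R. R. Lederman, Y. Sun, T. Wang and S. Xu. Maximum
likelihood for high-noise group orbit estimation and single-particle cryo-EM.
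\emph{Ann. Statist.} 52, 2024.
\bibitem{henderson} R. Henderson. Avoiding the pitfalls of single particle
cryo-electron microscopy: Einstein from noise. \emph{PNAS} 110, 2013.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University
Press, 1997.
\bibitem{jiang} W. Jiang and M. A. Tanner. On the identifiability of
mixtures-of-experts. \emph{Neural Networks} 12, 1999.
\bibitem{kam} Z. Kam. The reconstruction of structure from electron micrographs
of randomly oriented particles. \emph{J. Theor. Biol.} 82, 1980.
\bibitem{ktz} V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated
statistics with unknown truncation. \emph{FOCS}, 2019.
\bibitem{fission} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission:
splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 2025.
\bibitem{lucas} B. A. Lucas, B. A. Himes and N. Grigorieff. Baited reconstruction
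with 2D template matching for high-resolution structure determination in vitro
and in vivo without template bias. \emph{eLife} 12, 2023.
\bibitem{ma} T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth.
Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem{waknin} K. Mor Waknin and Y. Shkolnisky. Multiple testing for detecting
rotated templates in Gaussian noise. arXiv:2611.39638, 2026.
\bibitem{nguyen} H. Nguyen, T. Nguyen and N. Ho. Demystifying softmax gating
function in Gaussian mixture of experts. \emph{NeurIPS}, 2023.
\bibitem{rasines} D. G. Rasines and G. A. Young. Splitting strategies for
post-selection inference. \emph{Biometrika} 110, 2023.
\bibitem{rubin} D. B. Rubin. Inference and missing data. \emph{Biometrika} 63,
1976.
\bibitem{scheres} S. H. W. Scheres. Semi-automated selection of cryo-EM particles
in RELION-1.3. \emph{J. Struct. Biol.} 189, 2015.
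\bibitem{shaikh} T. R. Shaikh, R. Hegerl and J. Frank. An approach to examining
model dependence in EM reconstructions using cross-validation.
\emph{J. Struct. Biol.} 142, 2003.
\bibitem{wald} A. Wald. Note on the consistency of the maximum likelihood
estimate. \emph{Ann. Math. Statist.} 20, 1949.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} collects basic facts. Appendix~\ref{app:population}
proves the population results, Appendices~\ref{app:finite} and~\ref{app:test}
the finite-sample results, and Appendix~\ref{app:cryo} the result on 3D
reconstruction.

\paragraph{Notation.}
We write $x=(u,v)$. The positive constants $c,C$ may change from line to line
and never depend on the picker. The Hellinger distance is defined by
$\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
$\mathrm{TV}\le\mathrm H$, $\mathrm H^2\le\mathrm{KL}$ and
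$\mathrm H^2(P^{\otimes N},Q^{\otimes N})\le N\mathrm H^2(P,Q)$. The norm
$\|\cdot\|_m$ is that of $L^m(\varphi)$, and $\varphi(E)$ is the Gaussian measure
of a set $E$.

\section{Preliminaries}\label{app:prelim}

Let $\mu$ be the true law. For a function $f(u,v)$, put
\begin{align}
Z(f)=\sum_{i\in S}\Big[f(u_i,v_i)-\int f(u_i,v)\,q_\mu(v\mid u_i)\,dv\Big].
\label{eq:Z}
\end{align}

\begin{lem}\label{lem:ignore}
Conditionally on $u_1,\dots,u_N$ and the seed, the set $S$ is fixed and the $v_i$
are independent with densities $q_\mu(\cdot\mid u_i)$. For every deterministic
$f$, we have $\E Z(f)^2\le N\,\E f(u_1,v_1)^2$.
\end{lem}

\begin{proof}
The pairs $(u_i,v_i)$ are independent of each other and of the seed, which gives
the first claim. The terms of~\eqref{eq:Z} are therefore conditionally
independent and centered. The conditional variance of $Z(f)$ is at most
$\sum_{i=1}^N\E[f(u_i,v_i)^2\mid u_i]$.
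\end{proof}

We also use two known facts about Gaussian polynomials, valid in every dimension.

\begin{lem}[{\cite[Chapter~5]{janson}, \cite[Theorem~8]{cw}}]\label{lem:poly}
If $f$ is a linear combination of Hermite polynomials of degree $m$, then
$\|f\|_4\le3^{m/2}\|f\|_2$. If $P$ is a nonzero polynomial of degree at most
$m\ge1$, then $\varphi(|P|\le\varepsilon\|P\|_1)\le Cm\,\varepsilon^{1/m}$ with a
universal constant $C$.
\end{lem}

The first inequality extends to vector-valued $f$, because
$\|\sum_jf_j^2\|_2\le\sum_j\|f_j\|_4^2$.

\section{Population results}\label{app:population}

\subsection{Proof of Theorem~\ref{thm:ident}}

\paragraph{Step 1: Identifiability with a withheld band.}
By~\eqref{eq:q}, $\Lambda_\mu F_\nu=\Lambda_\nu F_\mu$ on a subset of $\R^d$ of
positive measure. Both sides are entire, so the identity holds on $\mathbb C^d$.
Substitute $v=\ii\lambda\xi$ with $\xi$ standard Gaussian, and average over
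$\xi$. We have
\begin{align}
\E_\xi\Lambda_\mu(u,\ii\lambda\xi)
=\int e^{t\ip ua-t^2\|a\|^2/2-(1+\lambda^2)r^2\|b\|^2/2}\,d\mu
\ \xrightarrow[\lambda\to\infty]{}\ \mu(\{0\}),\label{eq:imaginary}
\end{align}
by dominated convergence and~\eqref{eq:trace}. The same holds for $\nu$, so
\[
\mu(\{0\})\,F_\nu=\nu(\{0\})\,F_\mu .
\]
Integration against $\varphi$ gives $\nu(\{0\})=\mu(\{0\})>0$. Hence
$F_\nu=F_\mu$ and $\Lambda_\nu=\Lambda_\mu$. Gaussian convolution is injective,
so $\nu=\mu$.

\paragraph{Step 2: Identifiability with a withheld dose.}
Put $\tau=t^2+r^2$ and
\begin{align}
G_\mu(y)=\int e^{\ip ys-\tau\|s\|^2/2}\,d\mu(s).\label{eq:G}
\end{align}
This is the density of $\tau s+\sqrt\tau\,\xi$ with respect to
$\mathcal N(0,\tau I)$. Since $\Lambda_\mu(u,v)=G_\mu(tu+rv)$,
\begin{align}
r^{-1}\nabla_v\log\big(q_\mu(v\mid u)/\varphi(v)\big)=(\nabla\log G_\mu)(tu+rv).
\label{eq:score}
\end{align}
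Equality of the conditional densities thus makes $G_\nu$ a constant multiple of
$G_\mu$. Both are probability densities, so they are equal and $\nu=\mu$.

\paragraph{Step 3: Uniform consistency.}
We adapt Wald's argument~\cite{wald}. Let $f_\nu=\log(q_\mu/q_\nu)$. This function
is weakly continuous in $\nu$, and $|f_\nu(x)|\le C(1+\|x\|)$. Fix $\nu\ne\mu$ in
$\mathcal M$. By part~1, the conditional divergence
$K_\nu(u)=\E[f_\nu(u,v)\mid u]$ is positive for almost every $u$. Choose
$\delta>0$ with $\Pb(K_\nu(u)<\delta)<p/4$. By dominated convergence, $\nu$ has a
neighborhood $U$ with $\E\sup_{\nu'\in U}|f_{\nu'}-f_\nu|<\delta p/16$.

Each of the following events has probability tending to one, uniformly over
pickers:
\[
\#\{i\le N:K_\nu(u_i)<\delta\}\le\frac{pN}2,\quad
\sum_{i=1}^N\sup_{\nu'\in U}|f_{\nu'}-f_\nu|(x_i)\le\frac{\delta pN}8,\quad
|Z(f_\nu)|\le\frac{\delta pN}8 .
\]
The first two do not involve the picker and follow from the law of large
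numbers. The third follows from Lemma~\ref{lem:ignore}. If all three hold and
$M\ge pN$, then $\sum_{i\in S}f_{\nu'}(x_i)\ge\delta pN/4>0$ for all $\nu'\in U$.
Hence $\widehat\mu\notin U$. Finitely many such neighborhoods cover the compact
set $\{\nu\in\mathcal M:W_1(\nu,\mu)\ge\varepsilon\}$. \qed

\subsection{Proof of Proposition~\ref{prop:impossible}}

This is rejection sampling. Let $g_\mu,g_\nu$ be the densities of an unpicked
patch. Under $\mu$, keep $y$ with probability $\min\{1,g_\nu(y)/g_\mu(y)\}$, and
under $\nu$ use the symmetric rule. In both cases a kept patch has sub-probability
density $\min\{g_\mu,g_\nu\}>0$. The rejection probability is
$\mathrm{TV}(g_\mu,g_\nu)$. By convexity it is at most
$\sup_{\|s\|,\|s'\|\le1}\|s-s'\|/(\sigma\sqrt{2\pi})\le1/\sigma$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:finite}

Throughout, $0<r\le t\le t_0=1/\sigma_0$. Constants are independent of $t$, $r$,
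$N$ and $\theta_*\in\mathcal K$. In both models,
\begin{align}
2^{1-k}\eta\,\sigma^{-2k}\le r^2t^{2k-2}\le\eta\,\sigma^{-2k}.\label{eq:scale}
\end{align}
We write $q_\theta$ for $q_{\mu_\theta}$, and likewise for $\Lambda$, $F$ and $G$.

A picker could try to keep only those patches at which two conditional laws
nearly agree. Sections~\ref{app:expansion} and~\ref{app:hiding} show that too few
such patches exist, uniformly in the parameters and the noise level.

\subsection{Expansion of the conditional likelihood}\label{app:expansion}

Let $\psi_\theta(x)=\log(q_\theta(v\mid u)/\varphi(v))$. Then
$\psi_\theta(x)=H(\theta;tu,rv,t^2,r^2)$, where
\[
H(\theta;\alpha,\beta,\tau_1,\tau_2)
=\log\frac{\E_\theta\,e^{\ip\alpha a+\ip\beta b-\tau_1\|a\|^2/2-\tau_2\|b\|^2/2}}
{\E_\theta\,e^{\ip\alpha a-\tau_1\|a\|^2/2}} .
\]
Both expectations are smooth in all arguments. For $\theta\in\Theta$ and
$\tau_1,\tau_2\in[0,t_0^2]$, they are at least $ce^{-\|\alpha\|-\|\beta\|}$.
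Hence each fixed partial derivative of $H$ is bounded by
$Ce^{C(\|\alpha\|+\|\beta\|)}$. Moreover, $H=0$ when $\beta=0$ and $\tau_2=0$.
So a derivative taken only in $(\theta,\alpha,\tau_1)$ obeys this bound with the
extra factor $\|\beta\|+\tau_2$.

Write $\psi_\theta=P_\theta+T_\theta$, where $P_\theta$ is the Taylor polynomial
of degree $k$ in $x$ at the origin. Consider a derivative of order $k+1$ in $x$.
If it involves $v$, it carries a factor at most $rt^k$. Otherwise it carries the
factor $t^{k+1}(r\|v\|+r^2)$. Taylor's theorem therefore gives, for each fixed
multi-index $m$,
\begin{align}
|\partial_\theta^mT_\theta(x)|\le C\,rt^ke^{C\|x\|}.\label{eq:remainder}
\end{align}

The functions $\psi_\theta,P_\theta,T_\theta$ are invariant under $\mathsf G$.
When comparing $\theta$ with $\theta_*$, we may thus assume that
$\|\theta-\theta_*\|=\rho(\theta,\theta_*)$, and we call this number $\rho$. Let
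$\|P\|$ be the Euclidean norm of the coefficients of a polynomial $P$. Every
coefficient of $P_\theta$ has $\theta$-gradient at most $Cr$. As $\Theta$ is
convex,
\begin{align}
\|P_\theta-P_{\theta_*}\|\le Cr\rho.\label{eq:Pupper}
\end{align}

For multi-indices $i,j$ with $|j|\ge1$, the coefficient of $u^iv^j$ in $P_\theta$
is
\[
\frac{t^{|i|}r^{|j|}}{i!\,j!}\,
\partial_\alpha^i\partial_\beta^jH(\theta;0,0,t^2,r^2).
\]
The derivative equals the protected cumulant $\kappa_{ij}(\theta)$ plus a term
whose $\theta$-gradient is $O(t^2)$. Suppose that $t\le1$. In
Model~\ref{model:band}, all weights $t^{|i|}r^{|j|}$ are at least $rt^{k-1}$. In
Model~\ref{model:dose}, this holds for $|j|=1$, and these indices already list
all cumulants of $s$ up to order $k$. By~\eqref{eq:stable}, there is $t_1>0$ such
that
\begin{align}
\|P_\theta-P_{\theta_*}\|\ge c\,rt^{k-1}\rho\qquad\text{for }t\le t_1.
\label{eq:Plower}
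\end{align}
Define
\begin{align}
D_\theta=\psi_\theta-\psi_{\theta_*},\qquad
\omega(\theta)=\|P_\theta-P_{\theta_*}\|+rt^{k-1}\rho .\label{eq:omega}
\end{align}

\subsection{No picker can hide a difference between structures}\label{app:hiding}

Fix one of the two withholding models. Let $\mathcal F$ be the set of all
functions $D_\theta/\omega(\theta)$, where $\theta_*\in\mathcal K$,
$\theta\in\Theta$, $\rho>0$, and $(t,r)$ takes all permitted values.

\begin{lem}\label{lem:compact}
The closure $\overline{\mathcal F}$ under locally uniform convergence is compact.
Each of its elements is real-analytic and not identically zero.
\end{lem}

\begin{proof}
It suffices to show that every sequence in $\mathcal F$ has a subsequence
converging to a nonzero real-analytic function. Pass to a subsequence along which
$t$, $r$, $\theta$, $\theta_*$ and $(\theta-\theta_*)/\rho$ converge. Call the
last limit $e$.

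\emph{Case 1: $t\to0$.} By~\eqref{eq:Plower},
$\|P_\theta-P_{\theta_*}\|/\omega\in[c,1]$. By~\eqref{eq:remainder},
$|T_\theta-T_{\theta_*}|/\omega\le Cte^{C\|x\|}$. A subsequence therefore converges
to a nonzero polynomial.

\emph{Case 2: $t$ has a positive limit.} By~\eqref{eq:Pupper},
$\omega/(r\rho)$ is bounded above and away from zero. It is thus enough to study
$D_\theta/(r\rho)$. The function $\psi_\theta$ is jointly analytic in
$(\theta,t,r,x)$ and vanishes at $r=0$. So $\Psi_\theta=\psi_\theta/r$ is jointly
analytic, including at $r=0$.

From now on, $t,r,\theta,\theta_*$ denote the limits, and a dot denotes the
derivative at $\theta_*$ in direction $e$. The limit of $D_\theta/(r\rho)$ is
\[
\text{(A)}\quad\frac{\Psi_\theta-\Psi_{\theta_*}}{\rho(\theta,\theta_*)}
\ \text{ if }\theta\ne\theta_*,\qquad\qquad
\text{(B)}\quad\dot\Psi\ \text{ if }\theta=\theta_* .
\]
Both are real-analytic in $x$. By~\eqref{eq:stable}, $\mu_\theta\ne\mu_{\theta_*}$
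in case (A), and $\|\dot\kappa_{\le k}\|\ge c_0$ in case (B). Suppose that the
limit function vanishes identically.

Consider Model~\ref{model:dose}. Identity~\eqref{eq:score} extends to $r=0$ by
continuity, and $t>0$. It gives $G_\theta=c'G_{\theta_*}$ in case (A) and
$\dot G=c'G_{\theta_*}$ in case (B), for a constant $c'$. Integration against
$\mathcal N(0,\tau I)$ gives $c'=1$ and $c'=0$, respectively. In case (A) this
means $\mu_\theta=\mu_{\theta_*}$. In case (B), all moments of
$\tau s+\sqrt\tau\xi$ have zero derivative, and hence so do all cumulants of $s$.
Both are contradictions.

Consider Model~\ref{model:band}, where $r=t>0$. The law $\mu_{\theta_*}$
satisfies~\eqref{eq:trace}, has an atom at zero, and differs from $\delta_0$. In
case (A), Assumption~\ref{assum:stable} shows that either $\mu_\theta$
satisfies~\eqref{eq:trace}, or $b=0$ almost surely under $\mu_\theta$ and so
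$q_\theta=q_{\delta_0}$. Either way, $q_\theta=q_{\theta_*}$ contradicts part~1 of
Theorem~\ref{thm:ident}.

In case (B), $\dot\Lambda F_{\theta_*}=\Lambda_{\theta_*}\dot F$, and this identity
extends to complex $v$. The average in~\eqref{eq:imaginary} equals
\[
1-\gamma+\gamma\,\E_z\,
e^{t\ip u{A_z'V}-t^2\|A'_zV\|^2/2-(1+\lambda^2)r^2\|A_z''V\|^2/2}.
\]
Since $\inf_z\|A''_zV_*\|>0$, its value and derivative at $\theta_*$ tend to
$1-\gamma_*$ and $-\dot\gamma$ as $\lambda\to\infty$. Hence
$-\dot\gamma F_{\theta_*}=(1-\gamma_*)\dot F$. Integration against $\varphi$ gives
$\dot\gamma=0$. So $\dot F=0$ and $\dot\Lambda=0$. All moments of $(u,v)$ then have
zero derivative, and so do all cumulants of $(a,b)$. This is again a
contradiction.
\end{proof}

Let $K_\theta(u)=\mathrm{KL}\big(q_{\theta_*}(\cdot\mid u)\,\|\,q_\theta(\cdot\mid u)\big)$.

\begin{lem}\label{lem:design}
With probability at least $1-Ce^{-p^2N/8}$, simultaneously for all
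$\theta\in\Theta$ and all $S\subset\{1,\dots,N\}$ with $|S|\ge pN$,
\begin{align}
\sum_{i\in S}K_\theta(u_i)\ge cN\omega(\theta)^2.\label{eq:design}
\end{align}
\end{lem}

\begin{proof}
We have $\|F_{\theta_*}\|_2\le e^{t_0^2/2}$. Hence
$\Pb(u\in E)\le C\sqrt{\varphi(E)}$ for every set $E$, uniformly in $t$ and
$\theta_*$. Fix $B$ with $\Pb(\|u\|>B)\le p/8$.

For $f\in\overline{\mathcal F}$ put $g_f(u)=\int_{\|v\|\le1}f(u,v)^2dv$. The zero
set of a nonzero real-analytic function is null, so $g_f>0$ almost everywhere.
Choose $\delta_f>0$ with $\Pb(g_f(u)<2\delta_f)\le p/8$, uniformly in $t$ and
$\theta_*$. The sets
\[
\Big\{f':\sup_{\|u\|\le B}|g_{f'}(u)-g_f(u)|<\delta_f\Big\}
\]
form an open cover of $\overline{\mathcal F}$. Take a finite subcover, and let
$\delta$ be the smallest $\delta_f$ among its centers.

Apply Hoeffding's inequality to each center. With the stated probability, for
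every center $f$, at most $pN/2$ indices $i\le N$ have $\|u_i\|>B$ or
$g_f(u_i)<2\delta_f$. On this event, for every $f'\in\mathcal F$, each $S$ with
$|S|\ge pN$ contains at least $pN/2$ indices with $\|u_i\|\le B$ and
$g_{f'}(u_i)\ge\delta$.

For $\|u\|\le B$ and $\|v\|\le1$, all $\psi_\theta$ are uniformly bounded.
Therefore, for $\|u\|\le B$,
\[
K_\theta(u)\ge\int\big(e^{\psi_\theta/2}-e^{\psi_{\theta_*}/2}\big)^2\varphi(v)\,dv
\ge c\int_{\|v\|\le1}D_\theta(u,v)^2\,dv .
\]
Taking $f'=D_\theta/\omega(\theta)$ proves~\eqref{eq:design} when $\rho>0$. When
$\rho=0$, both sides vanish.
\end{proof}

\subsection{The upper bound}

\paragraph{Step 1: Fluctuations.}
Let $Z_1^2=\sum_{|m|\le k}Z(x^m)^2$. Then
$|Z(P_\theta-P_{\theta_*})|\le Z_1\|P_\theta-P_{\theta_*}\|$, and
Lemma~\ref{lem:ignore} gives $\E Z_1^2\le CN$.

Let $Z_2=\sup_{\theta\in\Theta}\|\nabla_\theta Z(T_\theta)\|$, so that
$|Z(T_\theta-T_{\theta_*})|\le Z_2\rho$. The Sobolev inequality on the convex body
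$\Theta\subset\R^{n+1}$, Lemma~\ref{lem:ignore} and~\eqref{eq:remainder} give
\[
\E Z_2^2\le C\sum_{|m|\le n+3}\int_\Theta\E\,Z(\partial^m_\theta T_\theta)^2\,d\theta
\le CNr^2t^{2k}.
\]
With $Z_*=Z_1+Z_2/(rt^{k-1})$, we obtain
\begin{align}
|Z(D_\theta)|\le Z_*\,\omega(\theta)\quad\text{for all }\theta\in\Theta,
\qquad\E Z_*^2\le CN.\label{eq:fluct}
\end{align}

\paragraph{Step 2: Comparison with the true parameter.}
Since $\widehat\theta$ is a maximizer,
\[
0\le\sum_{i\in S}D_{\widehat\theta}(x_i)
=Z(D_{\widehat\theta})-\sum_{i\in S}K_{\widehat\theta}(u_i).
\]
Suppose that $M\ge pN$ and the event of Lemma~\ref{lem:design} holds. Then
\eqref{eq:design} and~\eqref{eq:fluct} give $\omega(\widehat\theta)\le CZ_*/N$.
By~\eqref{eq:omega}, $\rho(\widehat\theta,\theta_*)\le CZ_*/(Nrt^{k-1})$. As $\rho$
is bounded,
\[
\E\big[\rho(\widehat\theta,\theta_*)^2\mathbf 1\{M\ge pN\}\big]
\le\frac C{Nr^2t^{2k-2}}+Ce^{-p^2N/8}.
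\]
The second term is at most $C/N$ and is absorbed by the first, because
$r\le t\le t_0$. Part~1 follows from~\eqref{eq:scale} and the boundedness of
$\rho$.

\subsection{The lower bound}

Let $\delta=\varepsilon\min\{1,(Nr^2t^{2k-2})^{-1/2}\}$ for a small constant
$\varepsilon$, and take $\theta_0,\theta_1$ as in part~2.

\paragraph{Step 1: The conditional laws are close.}
Let $\Delta(\lambda)$ be $\psi_{\theta_1}(x)-\psi_{\theta_0}(x)$ evaluated with
$(\lambda t,\lambda r)$ in place of $(t,r)$. This substitution amounts to scaling
$(a,b)$ by $\lambda$. The Taylor coefficient of order $m$ of each
$\psi_{\theta_j}$ at $\lambda=0$ thus depends only on moments of order at most
$m$. Hence $\Delta^{(m)}(0)=0$ for $m<k$.

The derivative $\Delta^{(k)}$ is a linear combination of the terms
$t^ir^{k-i}\partial_t^i\partial_r^{k-i}(\psi_{\theta_1}-\psi_{\theta_0})$,
evaluated at $(\lambda t,\lambda r)$. Each derivative is at most
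$C\delta e^{C\|x\|}$. For $i=k$ it gains a factor $r$, since $\psi_\theta$ vanishes
at $r=0$. Taylor's theorem gives
\begin{align}
|\psi_{\theta_1}(x)-\psi_{\theta_0}(x)|\le C\,rt^{k-1}\delta\,e^{C\|x\|}.
\label{eq:close}
\end{align}

\paragraph{Step 2: The picker equalizes the visible data.}
Under $\theta_j$, keep each candidate independently with probability
$\min\{1,F_{\theta_{1-j}}(u)/F_{\theta_j}(u)\}$. A candidate is then either rejected
or returned with sub-probability density
\[
\varphi(u)\min\{F_{\theta_0}(u),F_{\theta_1}(u)\}\,q_{\theta_j}(v\mid u).
\]
The rejection probability is $\frac12\|F_{\theta_1}-F_{\theta_0}\|_1\le C\delta$
under both hypotheses. By~\eqref{eq:close}, the squared Hellinger distance between
the two outcomes is at most $Cr^2t^{2k-2}\delta^2\le C\varepsilon^2/N$.

For small $\varepsilon$, the two stacks are therefore within total variation
distance $1/4$. By Markov's inequality, $\Pb(M<pN)\le C\delta/(1-p)\le1/8$ under
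both hypotheses. Since $\rho(\theta_0,\theta_1)\ge c_1\delta$, every estimator
satisfies
\[
\sum_{j=0}^1\Pb_{\theta_j}\big(\rho(\widetilde\theta,\theta_j)\ge c_1\delta/2,\
M\ge pN\big)\ge\frac34-\frac28=\frac12 .
\]
Thus $\mathcal R(\widetilde\theta)\ge c_1^2\delta^2/16$, and~\eqref{eq:scale} gives
the claim.

If all candidates are kept, apply Step~1 to $\log\Lambda_\theta$ in place of
$\psi_\theta$. This gives~\eqref{eq:close} with $t^k$ in place of $rt^{k-1}$. The
same two-point argument, with $\delta=\varepsilon\min\{1,\sigma^k/\sqrt N\}$, gives
the bound with $\eta=1$. \qed

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

Here constants depend only on $k$, and $C_k$ is chosen large at the end. Recall
that $1/(\sqrt2\sigma)\le t\le1/\sigma\le p^k/C_k$. The use of the
Carbery--Wright inequality against truncation follows~\cite{dgtz}.

Let $\Delta=F_\mu-F_\nu=\sum_{m\ge1}\Delta_m$ be the decomposition by Hermite
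degree. The component of degree $m$ of $F_\mu$ or $F_\nu$ is $t^m$ times a function
independent of $t$, and has $L^2$ norm at most $t^m/\sqrt{m!}$. Also,
$\|\nabla\Delta_m\|_2=\sqrt m\,\|\Delta_m\|_2$. Put
$\delta=\|\nabla\Delta\|_2\ge\|\Delta\|_2$. Splitting the series at degree $k$ and
using Lemma~\ref{lem:poly}, we obtain
\begin{align}
\|\Delta\|_4+\|\nabla\Delta\|_4\le C(\delta+t^{k+1}),\qquad
\|F_\mu-1\|_4+\|F_\nu-1\|_4+\|\nabla F_\nu\|_4\le Ct.\label{eq:L4}
\end{align}

\paragraph{Step 1: $\delta\ge ch$.}
Let $F^\circ_\mu$ and $\Delta^\circ$ be defined with $1/\sigma$ in place of $t$. By
Jensen's inequality, $F_\mu^\circ(u)\ge\exp(\ip u{\E s}/\sigma-1/(2\sigma^2))$, so
$\|1/F^\circ_\mu\|_2\le C$. Since $\|\Delta_m^\circ\|_2\le2^{m/2}\|\Delta_m\|_2$,
\[
h\le\Big(\int\frac{(\Delta^\circ)^2}{F_\mu^\circ}\,\varphi\Big)^{1/2}
\le C\|\Delta^\circ\|_4\le C(\delta+\sigma^{-k-1})\le C\delta+Ch/\sigma .
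\]
Thus $\delta\ge ch\ge ct^k$.

\paragraph{Step 2: The scores differ at most points.}
Let
\[
W=F_\nu\nabla F_\mu-F_\mu\nabla F_\nu
=\nabla\Delta+(F_\nu-1)\nabla\Delta-\Delta\nabla F_\nu,
\qquad Q=\sum_{m\le k}\nabla\Delta_m .
\]
By~\eqref{eq:L4}, H\"older's inequality and $t^{k+1}\le Ct\delta$, we have
$\|W-Q\|_2\le Ct\delta$ and $\|Q\|_2\ge\delta/2$.

The polynomial $\|Q(u)\|^2$ has degree at most $2k-2$. By Lemma~\ref{lem:poly},
there is $\varepsilon=cp^{k-1}$ with $\varphi(\|Q(u)\|<\varepsilon\delta/2)\le p/8$.
For $k=1$ this is immediate, since $Q$ is constant. By Chebyshev's inequality,
\[
\varphi\big(\|W-Q\|>\varepsilon\delta/4\ \text{ or }\ \max\{F_\mu,F_\nu\}>2\big)
\le Ct^2/\varepsilon^2\le Cp^2/C_k^2 .
\]
The law of $u$ differs from $\varphi$ by at most $Ct\le Cp/C_k$ in total variation.
For $C_k$ large, there is therefore a set $E$ with $\Pb_\mu(u\notin E)\le p/4$ on
which
\[
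\|\nabla\log F_\mu-\nabla\log F_\nu\|=\frac{\|W\|}{F_\mu F_\nu}\ge cp^{k-1}h .
\]

\paragraph{Step 3: The error probability.}
The density $q_\mu(\cdot\mid u)$ has mean $(r/t)\nabla\log F_\mu(u)$ and covariance
at most $2I$, and likewise for $\nu$. Let $\beta(u)\le2r\le2$ be the distance
between the two means. Since $r/t\ge\sqrt\eta$, we have
$\beta(u)\ge c\sqrt\eta\,p^{k-1}h$ on $E$.

Let $f(v)$ be the coordinate along the difference of the means, centered at their
midpoint. By the Cauchy--Schwarz inequality,
\[
\beta^2=\Big(\int f\,(q_\mu-q_\nu)\,dv\Big)^2
\le2\,\mathrm H^2(q_\mu,q_\nu)\int f^2(q_\mu+q_\nu)\,dv
\le12\,\mathrm H^2(q_\mu,q_\nu).
\]
By the Chernoff bound, at most $pN/2$ of the $u_i$ lie outside $E$, except with
probability $e^{-pN/12}$. Suppose this holds and $M\ge pN$, and condition on the
visible data and the seed. Apply Markov's inequality to the square root of the
likelihood ratio. By Lemma~\ref{lem:ignore}, the error probability is at most
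\[
\prod_{i\in S}\Big(1-\tfrac12\mathrm H^2\big(q_\mu(\cdot\mid u_i),q_\nu(\cdot\mid u_i)\big)\Big)
\le\exp(-cp^{2k-1}\eta h^2N).
\]
Since $h^2\le2$, the term $e^{-pN/12}$ obeys the same bound for small $c$. \qed

\section{Proof of Theorem~\ref{thm:cryo}}\label{app:cryo}

We verify the hypotheses of both parts of Theorem~\ref{thm:rate} with $k=3$. In
Model~\ref{model:dose}, call every shell withheld. A shell is
\emph{$\ell$-isolating} if $L_j\in\{\ell,\ell+1\}$. Set $V_{j,\ell}=0$ for
$\ell>L_j$. The second-order identities below go back to Kam~\cite{kam}, and the
use of isolating shells is from~\cite{mom}. We omit the fixed scale factor in
$A_R$.

\paragraph{Step 1: The protected cumulants.}
Identify $\mathcal H_\ell$ with the homogeneous harmonic polynomials of degree
$\ell$, with the inner product of the uniform probability measure on the sphere.
Let $\lambda_{\ell,m}(f)$ be the $m$-th Fourier coefficient of
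$f\in\mathcal H_\ell$ on the equator. It vanishes unless $|m|\le\ell$ and
$m\equiv\ell\pmod2$. Moreover,
\[
\lambda_{\ell,\ell}(f)=2^{-\ell}f(\zeta),\qquad\zeta=(1,-\ii,0).
\]
The planar Fourier coefficients of a projection are
$X_{j,m}=\sum_\ell\ii^\ell\lambda_{\ell,m}(R\cdot V_{j,\ell})$. In both modalities,
$\chi X_{j,m}$ is a linear function of shell $j$ of the clean patch.

By Schur orthogonality, $\E X_{j,m}=V_{j,0}\mathbf 1_{m=0}$ and
\begin{align}
\E\big[\lambda_{\ell,m}(R\cdot f)\,\overline{\lambda_{\ell',m}(R\cdot g)}\big]
=\mathbf 1_{\ell=\ell'}\,c_{\ell,m}\ip fg,\label{eq:schur}
\end{align}
where $c_{\ell,\ell}>0$, $c_{0,0}=1$, and $c_{\ell,m}=0$ for $m>\ell$. For $m\ge0$,
the covariance of $\chi X_{j,m}$ and $\chi X_{j',m}$ is thus
\[
\gamma\sum_{\ell\ge\max\{m,1\}}c_{\ell,m}\ip{V_{j,\ell}}{V_{j',\ell}}
+\mathbf 1_{m=0}\,\gamma(1-\gamma)V_{j,0}V_{j',0}.
\]
This is a triangular system in $m=L,\dots,0$. Consequently, for $j$ withheld and
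$j'$ arbitrary, the quantities
\begin{align}
\gamma V_{j,0},\qquad\gamma(1-\gamma)V_{j,0}V_{j',0},\qquad
\gamma\ip{V_{j,\ell}}{V_{j',\ell}}\quad(\ell\ge1)\label{eq:second}
\end{align}
are fixed linear functions of $\kappa_{\le3}$.

For $f\in\mathcal H_{\ell_1}$ and $g\in\mathcal H_{\ell_2}$, let $f\star g$ be the
harmonic component of $fg$ of degree $\ell=\ell_1+\ell_2$. The polynomial
$fg-f\star g$ is divisible by $x_1^2+x_2^2+x_3^2$, which vanishes at $\zeta$. Hence
\[
\lambda_{\ell_1,\ell_1}(f)\,\lambda_{\ell_2,\ell_2}(g)=\lambda_{\ell,\ell}(f\star g).
\]
Let $\ell_1,\ell_2\ge1$, and let $j_1$ be $\ell_1$-isolating and $j_2$ be
$\ell_2$-isolating. Only degree $\ell_1$ contributes to $X_{j_1,\ell_1}$, and only
degree $\ell_2$ to $X_{j_2,\ell_2}$. The variables $\chi X_{j_1,\ell_1}$,
$\chi X_{j_2,\ell_2}$ and $\chi\overline{X_{j,\ell}}$ are centered. By
\eqref{eq:schur}, their joint cumulant is $c_{\ell,\ell}$ times
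\begin{align}
\gamma\,\ip{V_{j_1,\ell_1}\star V_{j_2,\ell_2}}{V_{j,\ell}}.\label{eq:third}
\end{align}
It is protected whenever $j$ is withheld, even if $j_1$ and $j_2$ are visible.

\paragraph{Step 2: The generic set.}
Let $\Omega$ be the set of interior points of $\Theta$ that satisfy the following
conditions.
\begin{enumerate}
\item[(a)] $V_{J,0}\ne0$, and $V_{J-2,1},V_{J-1,1},V_{J,1}$ are linearly
independent.
\item[(b)] For $2\le\ell\le L$, the products $V_{j_1,\ell_1}\star V_{j_2,\ell_2}$
in~\eqref{eq:third} with $\ell_1+\ell_2=\ell$ span $\mathcal H_\ell$.
\item[(c)] In Model~\ref{model:band}, the vectors $V_{j,\ell}$ with $j>J_0$ span
$\mathcal H_\ell$ for each $1\le\ell\le L_{J_0}$.
\item[(d)] In Model~\ref{model:band}, $A''_RV\ne0$ for every $R\in\mathsf{SO}(3)$.
\end{enumerate}
All four conditions are open and invariant under $\mathsf G$. By
Assumption~\ref{assum:shells}, (a) and (c) hold almost everywhere. The kernel of
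$A''_I$ has codimension at least nine, since three withheld shells carry degree
one. The union of its rotations is therefore null, which gives (d).

For (b), it suffices to find one complex choice of coefficients for which the
products span, since some minor is then a nonzero polynomial. Consider the map
\[
f\mapsto f\big(1-w^2,\ \ii(1+w^2),\ 2w\big)
\]
from $\mathcal H_m\otimes\mathbb C$ to the polynomials of degree at most $2m$ in
$w$. A homogeneous polynomial in its kernel is divisible by $x_1^2+x_2^2+x_3^2$,
so a harmonic one is zero. By dimension, the map is an isomorphism. It turns
$\star$ into multiplication.

For each $1\le m\le L-1$, assign $1$, $w^{2m-1}$ and $w^{2m}$ to the degree-$m$
coefficients of three $m$-isolating shells. Among the products of total degree
$\ell$, those with a factor $1$ give $1,w,\dots,w^{2\ell-2}$. The products
$w\cdot w^{2\ell-2}$ and $w^2\cdot w^{2\ell-2}$ give the remaining two monomials.
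So (b) holds almost everywhere, and $\Omega$ is open with full measure.

\paragraph{Step 3: Stable recovery from the protected cumulants.}
Fix $\theta_*\in\Omega$. Given the value $\kappa_{\le3}(\theta)$, proceed as
follows.
\begin{enumerate}
\item The ratio of $(\gamma V_{J,0})^2$ to $\gamma(1-\gamma)V_{J,0}^2$ gives
$\gamma$. Then~\eqref{eq:second} gives every $V_{j',0}$.
\item By~\eqref{eq:second}, we know the Gram matrix $\Gamma$ of the three vectors
in (a). In cryo-EM, act by $\mathsf O(3)$ so that these vectors are the columns of
$\Gamma^{1/2}$. In cryo-ET, the joint cumulant of the degree-one parts of these
shells also gives their determinant. Act by $\mathsf{SO}(3)$ so that they are the
columns of $\pm\Gamma^{1/2}$, with the matching sign. The inner products
in~\eqref{eq:second} then give every $V_{j',1}$.
\item For $\ell=2,\dots,L$, all coefficients of lower degree are known. By (b),
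the linear equations~\eqref{eq:third} give $V_{j,\ell}$ on every withheld shell.
A visible shell carries degree $\ell$ only if $\ell\le L_{J_0}$. In that case, by
(c), the linear equations~\eqref{eq:second} give its coefficient.
\end{enumerate}
Solve each linear system by least squares. At $\kappa_{\le3}(\theta_*)$, all
denominators are nonzero, $\Gamma$ is positive definite, and all systems have full
column rank. The procedure therefore defines a Lipschitz map $\Phi$ on a ball $U$
centered at $\kappa_{\le3}(\theta_*)$. For \emph{every} $\theta\in\Theta$ with
$\kappa_{\le3}(\theta)\in U$, the point $\Phi(\kappa_{\le3}(\theta))$ lies in the
orbit of $\theta$.

Let $\theta'$ be so close to $\theta_*$ that $\kappa_{\le3}(\theta')$ lies in the
concentric ball of half the radius. If $\kappa_{\le3}(\theta)\in U$, then
\[
\rho(\theta,\theta')\le C\|\kappa_{\le3}(\theta)-\kappa_{\le3}(\theta')\| .
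\]
Otherwise the norm on the right is at least half the radius of $U$, and the same
inequality holds because $\rho$ is bounded. Covering $\mathcal K$ by finitely many
such neighborhoods proves~\eqref{eq:stable}.

In Model~\ref{model:band}, (d) and compactness give $\inf_R\|A_R''V_*\|>0$. For any
$V$, the map $R\mapsto A_R''V$ is analytic on the connected group $\mathsf{SO}(3)$.
It therefore vanishes identically or on a null set. So
Assumption~\ref{assum:stable} holds, and part~1 of Theorem~\ref{thm:rate} gives the
upper bounds.

\paragraph{Step 4: Two moments are insufficient.}
Let $\theta_0=(\gamma,V)$ be an interior point of $\mathcal K$. Form $\theta_1$ by
applying a rotation $g_1$ to all the coefficients $V_{j,2}$, leaving the other
degrees fixed. By Schur orthogonality, the first two moments of $s$ depend only on
$\gamma$, the $V_{j,0}$, and the inner products within each degree. They are thus
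unchanged.

By (b) and the genericity of the remaining coefficients, we may choose $\theta_0$
with some $V_{j,2}\ne0$. Since $\mathcal H_2$ has no nonzero invariant vector,
$\delta=\|\theta_1-\theta_0\|$ takes all small positive values as $g_1$ varies. For
small $\delta$ we have $\theta_1\in\mathcal K$.

Let $g\in\mathsf G$ satisfy $\|g\theta_1-\theta_0\|=\rho(\theta_0,\theta_1)=\rho$.
The degree-one coefficients of $\theta_0$ and $\theta_1$ agree and span
$\mathcal H_1$, so $\|g-I\|\le C\rho$. Therefore
\[
\delta\le\|\theta_1-g\theta_1\|+\|g\theta_1-\theta_0\|\le C\rho .
\]
Part~2 of Theorem~\ref{thm:rate} now gives the lower bounds, including the one
without picking. The matching upper bound without picking follows from part~1,
applied to the picker that keeps every candidate, with $\eta=1/2$ in
Model~\ref{model:dose}. \qed

\end{document}
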